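# The Generalization Error of Schatten-$p$ Matrix Completion under Every Sampling Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to absolute constants, the uniform generalization error of matrix completion with a Schatten $p$ quasi-norm constraint and a worst-case bounded Lipschitz loss on a bounded number of labels. A single deterministic formula covers every sampling distribution, every weighting of the rows and columns, every sample size, every $0<p\le1$ and every rank-like constraint $r\ge2$. The upper bound also applies to arbitrary labels. It strengthens the weighted and distribution-free bounds of Ledent and Alves (2024), and can be polynomially smaller. The lower bound shows that their factor $p^{-1/2}$ is necessary. For power-law sampling, we obtain the exact exponent of the learning curve and a phase transition in the depth of the factorization.

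## 1. Introduction

Matrix Completion (MC) asks for a prediction of an $m\times n$ matrix from $N$ randomly observed entries. A common way to favour low rank is to constrain the *Schatten $p$ quasi-norm* $\|Z\|_{\mathrm{sc},p}=(\sum_s\sigma_s(Z)^p)^{1/p}$. For $p=2/d$, this amounts to weight decay on a factorization of depth $d$ (Dai et al., 2021).

Ledent & Alves (2024) proved two sample complexity bounds for this model in terms of a rank-like quantity $r$. For $m=n$, they are $\widetilde O(rn)$ when the quasi-norm is weighted by the smoothed marginals, and $\widetilde O(r^{1-p/2}n^{1+p/2})$ for the unweighted quasi-norm under arbitrary sampling. These bounds are polynomially far apart and do not locate a given distribution between them. We determine the error for each distribution. Our contributions are:

- We define an explicit quantity $\Psi$ and prove that the generalization error is $O(\Psi)$, with no logarithmic factors.
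- We prove a matching lower bound **for every sampling distribution and every weighting**.
- We evaluate $\Psi$ in the settings of Table 1.

*Table 1: Generalization error for a 1-Lipschitz loss in $[0,1]$, with $m\le n$ and $r\ge2$. Here $\Theta$ refers to the worst such loss. In the last column, all lines but the second assume boundedly many labels.*

| Setting | Ledent & Alves (2024) | This paper |
|---|---|---|
| Any distribution, any weights | none | $\Theta(\Psi)$ |
| Smoothed marginal weights | $\sqrt{\frac{rn}{pN}}\log(rnN)$ | $O\big(\sqrt{\frac{rn}{pN}}\big)$, sharp in $p$ |
| Unweighted, distribution-free | $\sqrt{\frac{r^{1-p/2}n^{1+p/2}\log(rnN)}{pN}}$ | $O\big(\sqrt{\frac{r^{1-p/2}m^{p/2}n}{pN}}\big)$ |
| Unweighted, power law (Cor. 3.3) | vacuous | $\Theta\big((rn/N)^{\min\{\frac12,\frac{1-\alpha}{1-\alpha+p/(2-p)}\}}\big)$ |

## 2. Related Works

**Approximate Recovery in Matrix Completion:** The closest work is Ledent & Alves (2024, Theorems 3.1 and 3.2), which extends the results of Foygel et al. (2011) and Shamir & Shalev-Shwartz (2014) for $p=1$. Splitting the spectrum into a low-rank head and a tail of small nuclear norm is Ledent and Alves's *parametric interpolation*, later applied to neural networks by Ledent et al. (2025). Treating frequent entries separately is due to Shamir and Shalev-Shwartz. We let the splitting rank vary from entry to entry, and prove that the resulting bound cannot be improved. Earlier lower bounds, such as those of Srebro & Salakhutdinov (2010), concern specially built distributions. We know of no earlier characterization for all distributions, even for $p=1$.

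**Estimation and Exact Recovery:** Rohde & Tsybakov (2011) and Klopp (2014) bound the estimation error under uniform or near-uniform sampling. Liu & Weng (2024) remove a logarithm from bounds of that type. Recent order-optimal results on exact recovery include Hariri (2026) and Yan et al. (2026). These works address different questions from uniform convergence under a given arbitrary distribution.

**Techniques:** Grothendieck's inequality was brought to MC by Srebro & Shraibman (2005). We order rows and columns using Rubio de Francia's (1984) iteration, in the spirit of the rearrangements of Latała et al. (2018). Our envelopes resemble Tao's (2001) frequency envelopes. The lower bound uses an $\ell_1$–$\ell_2$ duality as in Montgomery-Smith (1990), and stores several bits in one parameter as in Bartlett et al. (1998).

## 3. Main Results

**Notation and Setting:** We call rows and columns *vertices*, and write $e=vw$ for the entry joining $v$ and $w$. We observe $N$ i.i.d. pairs $(\xi_o,y_o)$ consisting of an entry and a label. Let $P_e=\mathbb P(\xi_o=e)$. Entries with $P_e=0$ are discarded. For a set $E$ of entries, $P(E)$ is its mass and $P_v(E)$ is the mass of its entries at $v$.

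Fix weights $a_v>0$ that sum to one over the rows and to one over the columns. Put $\widetilde Z_{vw}=\sqrt{a_va_w}\,Z_{vw}$ and
$$\mathcal F=\{Z\in\mathbb R^{m\times n}:\|\widetilde Z\|_{\mathrm{sc},p}^p\le t\},\qquad t=r^{1-p/2},\quad 0<p\le1 .$$
Uniform weights give the unweighted class of Ledent and Alves. The *smoothed weights*, which average the uniform weights and the marginals of $P$, give their weighted class.

The loss $\mathrm l(z,y,e)\in[0,1]$ is 1-Lipschitz in $z$. For an $\ell$-Lipschitz loss in $[0,\mathcal B]$, replace $r$ by $r(\ell/\mathcal B)^{2p/(2-p)}$ and multiply the bounds by $\mathcal B$. Writing $\mathrm l_o(Z)=\mathrm l(Z_{\xi_o},y_o,\xi_o)$, we study
$$\Gamma=\mathbb E\sup_{Z\in\mathcal F}\Big[\mathbb E\,\mathrm l_1(Z)-\frac1N\sum_{o=1}^N\mathrm l_o(Z)\Big].$$
The symbols $\lesssim$, $\asymp$ and $C$ involve absolute constants only, and the $\varepsilon_o$ are independent fair signs.

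**The Complexity of One Entry:** Let $\kappa\ge1$ satisfy
$$\mathbb E\sup_{Z\in\mathcal F}\sum_{o\le s}\varepsilon_o\,\mathrm l(Z_e,y_o,e)\le\kappa\sqrt s$$
for all $e$ and $s$, where the labels are drawn independently given $e$.

- With at most $q$ labels, grouping equal labels shows that $\kappa=\max(1,\sqrt q/2)$ works. In particular, $\kappa=1$ for binary labels.
- If $z\mapsto\mathrm l(z,y,e)$ has total variation at most $V$ on the range of predictions, one can take $\kappa\lesssim\sqrt{\log(2+V)}$. Indeed, the empirical $L^2$ covering number at scale $\epsilon$ is at most $1+V/\epsilon^2$, and Dudley's bound applies. Thus $\kappa\lesssim1$ for all truncated convex losses.

### 3.1. A Formula for the Generalization Error

For a set $E$ of entries, define
$$\Pi_\kappa(E)=\sum_{e\in E}\min\Big(P_e,\kappa\sqrt{\tfrac{P_e}N}\Big),\qquad S(E)=\sum_v\sqrt{\tfrac{P_v(E)}N},\qquad R(E)=\max_v\Big(\sum_{w:\,vw\in E}\frac{P_{vw}}{Na_va_w}\Big)^{1/2}.$$
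These are the costs, on $E$, of memorization, of one parameter per vertex, and of one unit of nuclear norm. All three are monotone and subadditive.

A *spectrum* is a non-increasing, finitely supported sequence $\sigma\ge0$, of any length, with $\sum_s\sigma_s^p\le t$. Its tails satisfy
$$\tau_k(\sigma):=\sum_{s>k}\sigma_s\le t\,\sigma_k^{1-p}\le t^{1/p}k^{1-1/p}.\tag{1}$$
Minimizing over all partitions of the entries into sets $E_*,E_1,E_2,\dots$, put
$$\Psi_\kappa(\sigma)=\min\Big\{\Pi_\kappa(E_*)+\sum_{k\ge1}\Big[\sqrt{\tfrac kp}\,S(E_k)+\tau_k(\sigma)R(E_k)\Big]\Big\},\qquad\Psi_\kappa=\sup_\sigma\Psi_\kappa(\sigma).$$
We omit the subscript when $\kappa=1$.

**Theorem 3.1.** *Let $m,n,N,P,a$ and $p\in(0,1]$ be arbitrary.*

*(i) For every $r>0$, every loss and every label distribution, $\Gamma\lesssim\Psi_\kappa\le\kappa\Psi$.*

*(ii) For every $r\ge2$, there is a loss with binary labels for which $\Gamma\gtrsim\Psi$.*

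*Hence, for $r\ge2$, the supremum $\Gamma^*$ of $\Gamma$ over all losses and binary label distributions satisfies $\Gamma^*\asymp\Psi$.*

By McDiarmid's inequality, with probability at least $1-\delta$, the generalization error of every $Z\in\mathcal F$ and the excess risk of the empirical risk minimizer are $O(\Psi_\kappa+\sqrt{\log(2/\delta)/N})$. In the sparse regime $N\max_eP_e\le1$ we have $\Psi_\kappa=\Psi$, so the characterization holds for arbitrary labels.

**Remark:** Part (ii) concerns uniform convergence over the family of losses considered by Ledent and Alves, and its loss may depend on $P$ and $N$. It is not a lower bound for each individual loss, or for all learning algorithms.

### 3.2. Explicit Rates

**Corollary 3.2.** *Let $r\ge1$ and $m\le n$.*

*(a) With smoothed weights, $\Gamma\lesssim\sqrt{rn/(pN)}$ for all distributions and losses.*

*(b) With uniform weights, $\Gamma\lesssim(\kappa+p^{-1/2})\sqrt{r^{1-p/2}m^{p/2}n/N}$ for all distributions and losses.*

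*(c) If $m=n$, $r\ge2$, and $P$ and $a$ are uniform, then $\Gamma^*\asymp\min\{1,\sqrt{n\min(n,r/p)/N}\}$.*

In (b), one always has $V\le2\sqrt{mn}\,t^{1/p}$, so $\kappa^2\lesssim\log(2mn)+p^{-1}\log r$. Thus (a) and (b) improve the earlier bounds with no extra assumption on the loss.

**Corollary 3.3.** *Let $m=n$ and $r\ge2$, with uniform weights. Let $P_{vw}\propto v^{-\alpha}$, where $v\in[n]$ is the row index and $0\le\alpha<1$. Put $\gamma=p/(2-p)$ and assume $\alpha\ne1-\gamma$. For $rn\le N\le r^{1-p/2}n^{1+p/2}$,*
$$\Gamma^*\asymp_{\alpha,p}\Big(\frac{rn}N\Big)^{\min\left\{\frac12,\ \frac{1-\alpha}{1-\alpha+\gamma}\right\}}.$$

The distribution-free bound is vacuous throughout this range. At depth $d=2/p$, the unweighted model keeps the rate of uniform sampling when $\alpha<\frac{d-2}{d-1}$, and loses it when $\alpha>\frac{d-2}{d-1}$.

### 3.3. Outline of the Proof

It suffices to treat $p<1$. To see this, let $p\uparrow1$ with the radius $t^{1/p}$ fixed. The classes and the sets of spectra increase to dense subsets of those for $p=1$, so $\Gamma$ and $\Psi_\kappa$ converge. The range of each entry, and hence $\kappa$, is unchanged. The proof of (ii) only uses $t\ge1.4$, whereas $r\ge2$ gives $t\ge\sqrt2$.

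We use three tools, proved in Appendices B and C. The first discretizes the spectrum. Set
$$\beta=\lceil4^{1/(1-p)}\rceil,\qquad k_j=\beta^j,\qquad s_j=\sqrt{k_j/p},\qquad K=8000 .$$
Then $4\le\beta^{1-p}\le5$ and $s_{j+1}\ge2s_j$. An *envelope* is a sequence $\theta_j=(t\eta_jk_j^{p-1})^{1/p}$, $j\ge0$, where $\eta_0=1$, $\eta_{j+1}/\eta_j\in\{\frac12,1,2\}$ and $\sum_j\eta_j\le40$. Every envelope satisfies
$$2\le(\theta_j/\theta_{j+1})^p\le10,\qquad\sum_{j\ge0}(k_{j+1}/K)^{1-p}(\theta_j/K)^p\le t/40.\tag{2}$$
A sequence $\sigma$ is *$(k,\theta)$-controlled* if $\tau_k(\sigma)\le\theta$ and $\sigma_s\le\frac\theta k(8k/s)^{3/p}$ for all $s\le k$. A matrix $Z$ is controlled if the singular values of $\widetilde Z$ are.

**Lemma 3.4.** *For every spectrum $\sigma$ there is an envelope $\theta$ such that $\sigma$ is $(k_j,\theta_j)$-controlled for all $j$.*

The second tool bounds the complexity of one part of a partition.

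**Proposition 3.5.** *For every set $E$ of entries, integer $k\ge1$ and $\theta>0$,*
$$\mathbb E\sup_{Z\ (k,\theta)\text{-controlled}}\frac1N\sum_{o:\,\xi_o\in E}\varepsilon_o\mathrm l_o(Z)\lesssim\sqrt{k/p}\,S(E)+\theta R(E).$$

The third tool is a greedy partition together with a dual certificate. Given an envelope, let $U_{-1}$ be the set of all entries. For $j=-1,0,1,\dots$, partition $U_j$ into $M_j,F_j,U_{j+1}$ so as to minimize
$$c_j=\Pi_\kappa(M_j)+\theta_jR(F_j)+s_{j+1}S(U_{j+1}).$$
We impose $F_{-1}=\emptyset$, omitting its term, and break ties by a fixed rule. Since $c_j\le\Pi_\kappa(U_j)\le1$, we have $U_J=\emptyset$ for some $J$ independent of $\theta$. Put $\Phi_\theta=\sum_jc_j$.

A *profile* is a vector $x\ge0$ indexed by the vertices. Write $|x|=\sum_va_vx_v$ and
$$G(E;x)=\sum_v\Big(\frac1N\sum_{w:\,vw\in E}P_{vw}x_vx_w\Big)^{1/2}.$$

**Lemma 3.6.** *(a) For every envelope there are profiles $x_j$ with $|x_j|\le\theta_j$, equal to zero for $j\ge J$, such that every partition $A_*,A_0,A_1,\dots$ of the entries satisfies*
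$$\Phi_\theta\lesssim\Pi_\kappa(A_*)+\sum_{j\ge0}\Big[s_jS(A_j)+G\Big(A_j;\sum_{i\ge j}x_i\Big)\Big].$$
*(b) $\Psi_\kappa\le\sup_\theta\Phi_\theta\lesssim\Psi_\kappa$.*

For the upper bound, we apply Proposition 3.5 to the sets $F_j$. Stage $j$ depends only on $\theta_0,\dots,\theta_j$, so the union over envelopes costs only a constant factor. For the lower bound, the profiles prescribe the squared lengths of row and column embeddings that fit pure noise.

## 4. Conclusion

Under every sampling distribution, three mechanisms account for the whole generalization error of Schatten-constrained MC: memorizing entries, fitting a low-rank head, and correlating with the spectral tail. Two questions remain open here. One is a characterization for $r<2$. The other is the exact role of $\kappa$ when entries are repeated and the loss oscillates over many labels.

## A. Generalization Results

We use standard probabilistic inequalities as in Boucheron et al. (2013), and two further facts:

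- **Grothendieck's inequality.** For vectors of norm at most one, $\sum_{v,w}c_{vw}\langle u_v,u'_w\rangle\le2\max_{\zeta,\zeta'}\sum_{v,w}c_{vw}\zeta_v\zeta'_w$, where the maximum is over signs.
- **The $p$-triangle inequality.** For $p\le1$, $\|\cdot\|_{\mathrm{sc},p}^p$ is subadditive (McCarthy, 1967).

### A.1. Proof of Theorem 3.1(i)

Let $\Phi=\sup_\theta\Phi_\theta$ and
$$W_j(\theta)=\sup_Z\frac1N\sum_{o:\,\xi_o\in M_j\cup F_j}\varepsilon_o\mathrm l_o(Z).$$
The supremum is over the $(k_j,\theta_j)$-controlled matrices in $\mathcal F$, or over all of $\mathcal F$ if $j=-1$. Symmetrization and Lemma 3.4 give $\Gamma\le2\,\mathbb E\sup_\theta\sum_jW_j(\theta)$.

An entry $e\in M_j$ observed $N_e$ times contributes at most $\mathbb E\min(N_e,\kappa\sqrt{N_e})/N\le\Pi_\kappa(\{e\})$ to $\mathbb EW_j$. Since $F_j\subset U_j$, Proposition 3.5 then gives $\sum_j\mathbb EW_j(\theta)\lesssim\Phi$ for every $\theta$.

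It remains to control the fluctuations. The variable $W_{-1}$ does not depend on $\theta$. For $j\ge0$, there are at most $3^j$ distinct variables $W_j(\theta)$. Resampling one triple $(\xi_o,y_o,\varepsilon_o)$ changes $W_j$ by at most $2/N$, and only if the old or the new entry lies in $U_j$. By the Efron–Stein inequality,
$$\operatorname{Var}W_j\le4P(U_j)/N\le4S(U_j)^2\le4\Phi^2/s_j^2\le4^{1-j}\Phi^2.$$
Therefore $\mathbb E\max_\theta|W_j-\mathbb EW_j|\le2(\sqrt3/2)^j\Phi$, which is summable in $j$. Lemma 3.6(b) finishes the proof. ∎

### A.2. Proof of Theorem 3.1(ii)

Take $\kappa=1$. By Lemma 3.6, we can fix an envelope with $\Phi_\theta\ge\Psi/2$, together with its profiles $x_j$.

**Step 1: Assigning a scale to each entry.** Let $L=\lceil1/(8p)\rceil$ and $\Lambda=2^{L-1}$, so that $\Lambda^p\le2^{1/8}$ and $\sqrt L\le\Lambda$. Let $j_0$ be the largest index with $k_{j_0}\le K$. For $j\ge j_0$, put $d_j=\lceil k_j/K\rceil$ and $D_j=Ld_j$. Then
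$$d_{j_0}=1,\qquad d_j\le2k_j/K\ \ (j>j_0),\qquad D_{j+1}\ge2D_j,\qquad s_j^2\le8KD_j .$$
Define profiles $X_j$, equal to zero for large $j$, by backward recursion:
$$X_j=x_{j-1}/K+\Lambda X_{j+1}\quad(j>j_0),\qquad X_{j_0}=\sqrt L\,\mathbf 1+\Lambda X_{j_0+1}.$$
Then $\sum_{i\ge j}x_i\le KX_{j+1}$ for $j\ge j_0$. Since $\Lambda2^{-1/p}\le2^{-7/8}$, (2) gives
$$|X_j|\le3\theta_{j-1}/K\quad(j>j_0),\qquad|X_{j_0}|\le\Lambda(2+3\theta_{j_0}/K).\tag{3}$$

For $e=vw$, write $X_{j,e}=X_{j,v}X_{j,w}$. Let $j(e)$ be the largest $j\ge j_0$ with $X_{j,e}\ge D_j$, which exists because $X_{j_0,e}\ge L$. Put
$$h_e=\max(D_{j(e)},X_{j(e)+1,e}).$$
Let $\iota(e)=j(e)$ if the first term attains the maximum, and $\iota(e)=j(e)+1$ otherwise. In both cases,
$$1\le h_e=\min(D_{\iota(e)},X_{\iota(e),e}).$$

Let $I_{vj}$ be the set of entries at $v$ with $\iota(e)=j$, and define
$$Q_{vj}=\min_{M\subset I_{vj}}\Big\{\Pi(M)+\Big(\frac1N\sum_{e\in I_{vj}\setminus M}P_eh_e\Big)^{1/2}\Big\}.$$
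Apply Lemma 3.6(a) with $A_*$ the union of the minimizers and $A_j=\{e\notin A_*:j(e)=j\}$. On $A_j$ we have $h_e\ge D_j$, $h_e\ge X_{j+1,e}$ and $\iota(e)\in\{j,j+1\}$. The $j$th bracket in the lemma is therefore $\lesssim\sum_v(Q_{vj}+Q_{v,j+1})$. After transposing if necessary,
$$\Psi\lesssim\sum_{v\text{ row}}\sum_jQ_{vj}.\tag{4}$$
From now on, $v$ denotes a row and $w$ a column.

**Step 2: Duality within a row.** Let $q_e=\min(1,NP_e)$ and $\pi_e=\Pi(\{e\})=\sqrt{q_eP_e/N}$. We claim that there are $z_e\in[0,1]$ with
$$\sum_{e\in I_{vj}}q_ez_e^2/h_e\le1,\qquad W:=\sum_{e\in I_{vj}}\pi_ez_e\ge Q_{vj}/2.\tag{5}$$
If $z\equiv1$ satisfies the first inequality, we take it. Otherwise let $z_e=\min(1,\lambda\pi_eh_e/q_e)$, with $\lambda$ chosen to give equality, and let $M=\{e\in I_{vj}:z_e=1\}$. Then
$$W\ge\Pi(M),\qquad\lambda W\ge1,\qquad W\ge\frac\lambda N\sum_{e\in I_{vj}\setminus M}P_eh_e .$$
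Multiplying the last two inequalities shows that $W$ also bounds the square root in $Q_{vj}$. This proves (5).

**Step 3: The loss and the matrices.** Let the labels be fair signs, independent of the entries. Take
$$\mathrm l(z,y,e)=\tfrac12\big(1-y\sin(\nu_ez+\vartheta)\big),\qquad\nu_e=\sqrt{h_e/X_{\iota(e),e}}\le1 .$$
It suffices to bound from below the average of
$$2N\Gamma=\mathbb E\sup_{Z\in\mathcal F}\sum_oy_o\sin(\nu_{\xi_o}Z_{\xi_o}+\vartheta)$$
over a uniform phase $\vartheta\in[0,2\pi]$.

Condition on the counts $N_e$. For $e\in I_{vj}$, put $\mu_e^0=\mathbf 1\{N_e\ge1\}z_e^2/h_e\le1$. Let $\Omega_e$ be the event $\sum_{e'\in I_{vj}}\mu_{e'}^0\le5$, and put $\mu_e=\mu_e^0\mathbf 1_{\Omega_e}$.

For each $j$, give each column an independent uniform colour $(c_j(w),b_j(w))\in[d_j]\times[L]$. Our parameters are signs $\zeta_g$ indexed by $g=(v,j,c,b)$, in lexicographic order. The entry $e=vw$ belongs to the parameter $g(e)=(v,\iota(e),c_{\iota(e)}(w),b_{\iota(e)}(w))$. With $\mu_g=\sum_{e:\,g(e)=g}\mu_e$, define $Z=\sum_{j\ge j_0}Z^j$ by
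$$Z^j_{vw}=\frac16\sqrt{X_{j,v}X_{j,w}}\sum_{b=1}^L2^{\,b_j(w)-b}\sqrt{\mu_{(v,j,c_j(w),b)}}\;\zeta_{(v,j,c_j(w),b)} .$$

We check that $Z\in\mathcal F$ for all signs. The matrix $6Z^j$ factors through $\mathbb R^{d_j}$. The vector of column $w$ is $2^{b_j(w)}\sqrt{X_{j,w}}$ times a basis vector. By Cauchy–Schwarz, the vector of row $v$ has squared norm at most $\frac53X_{j,v}$. Hence $\|\widetilde Z^j\|_*\le\Lambda|X_j|/3$, and $\|\widetilde Z^j\|_{\mathrm{sc},p}^p\le d_j^{1-p}\|\widetilde Z^j\|_*^p$. By (2), (3) and $t\ge1.4$,
$$\|\widetilde Z\|_{\mathrm{sc},p}^p\le\Lambda^{2p}\Big[1+2\sum_{j>j_0}d_j^{1-p}(\theta_{j-1}/K)^p\Big]\le2^{1/4}(1+t/10)\le t .$$

**Step 4: Later parameters interfere little.** Write $\nu_eZ_e=\sum_g\rho_{eg}\zeta_g$, so that $\rho_{e,g(e)}=\frac16\sqrt{h_e\mu_{g(e)}}$. Call $e$ *good* if $\sum_{g\ge g(e)}\rho_{eg}^2\le1$. We bound the expectation of $36\sum_{g\ge g(e)}\rho_{eg}^2$ over the colours, writing $\iota=\iota(e)$.

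- At scale $\iota$, the entry $e$ contributes $h_e\mu_e\le1$. Every other $e'\in I_{v\iota}$ contributes at most $\frac43h_e\mu_{e'}/D_\iota$ on average. The total is at most $1+\frac{20}3$.
- At a scale $j>\iota$, we have $\nu_e^2X_{j,e}\le h_e/\Lambda^2$. The contribution is therefore at most $h_e4^{b_j(w)-L}\sum_b\mu_{(v,j,c_j(w),b)}$. Since $e\notin I_{vj}$, the array $\mu_{(v,j,\cdot,\cdot)}$ is independent of the colour of $w$. The average is thus at most $\frac{20}3h_e/D_j$, and these terms sum to at most $\frac{20}3$.

The expectation is below $15$. By Markov's inequality, $e$ is good with probability at least $\frac12$, whatever the counts.

**Step 5: Choosing the signs.** Fix the observed entries, the colours and $\vartheta$. Put
$$\phi_e=\vartheta+\sum_{g<g(e)}\rho_{eg}\zeta_g,\qquad\psi_e=\sin\rho_{e,g(e)}\prod_{g>g(e)}\cos\rho_{eg}.$$
In increasing order of $g$, let $\zeta_g$ be the sign of
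$$T_g=\sum_{o:\,g(\xi_o)=g}y_o\psi_{\xi_o}\cos\phi_{\xi_o},$$
breaking ties with a fair coin. Given all labels and coins used before step $g$, the sign $\zeta_g$ is fair. Hence the signs after step $g$ are i.i.d. and independent of everything used up to that step.

For an observation with $\xi_o=e$, average over the signs after $g(e)$ and use the independence of $y_o$ and $\phi_e$. This gives
$$\mathbb E[y_o\sin(\nu_eZ_e+\vartheta)]=\mathbb E[y_o\zeta_{g(e)}\psi_e\cos\phi_e].$$
These terms sum to $\sum_g\mathbb E|T_g|$. By the Khintchine and Cauchy–Schwarz inequalities,
$$\mathbb E|T_g|\gtrsim\mathbb E\Big(\sum_{g(e)=g}N_e\psi_e^2\cos^2\phi_e\Big)^{1/2}\ge\sum_{g(e)=g,\ \mu_e>0}\sqrt{N_e\mu_e/\mu_g}\;|\psi_e|\;\mathbb E|\cos\phi_e| .$$
The law of $\zeta$ does not depend on $\vartheta$, so $\mathbb E|\cos\phi_e|$ averages to $2/\pi$ over $\vartheta$. For good $e$, we have $|\psi_e|\gtrsim\sqrt{h_e\mu_{g(e)}}$. Averaging also over the colours and the observed entries yields
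$$N\,\mathbb E_\vartheta\Gamma\gtrsim\sum_ez_e\,\mathbb E\big[\sqrt{N_e}\,\mathbf 1_{\Omega_e}\big].$$

**Step 6: Averaging over the counts.** If $\Omega_e$ fails, the other entries of $I_{vj}$ satisfy $\sum_{e'\ne e}\mu^0_{e'}>4$. The probability $\mathbb P(N_{e'}\ge1\mid N_e)$ is non-increasing in $N_e$ and has mean at most $q_{e'}$. Chebyshev's association inequality and (5) then give
$$\mathbb E[\sqrt{N_e}\,\mathbf 1_{\Omega_e^c}]\le\tfrac14\mathbb E\sqrt{N_e}.$$
By Hölder's inequality, $\mathbb E\sqrt{N_e}\ge(\mathbb EN_e)^{3/2}(\mathbb EN_e^2)^{-1/2}\ge N\pi_e/\sqrt2$. With (4) and (5), we conclude that $\mathbb E_\vartheta\Gamma\gtrsim\sum_e\pi_ez_e\gtrsim\Psi$. ∎

### A.3. Proofs of the Corollaries

Cauchy–Schwarz gives $S(E)\le2\sqrt{nP(E)/N}$ when $m\le n$.

*Corollary 3.2(a).* Put all entries in $E_k$ with $k=\lceil r\rceil$. Then $\tau_k\le\sqrt r$ by (1), and smoothed weights give $R\le2\sqrt{n/N}$.

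*Corollary 3.2(b).* Let $k=\lceil tm^{p/2}\rceil$, so that $\tau_k\le k/\sqrt m$. Put the entries with $P_e>1/(kn)$ in $E_*$ and the others in $E_k$. Then $\Pi_\kappa(E_*)\le\kappa\sqrt{kn/N}$ and $R(E_k)\le\sqrt{mn/(kN)}$.

For the lower bounds, take $m=n$ with uniform weights. Consider a band of $\asymp u$ full rows, of total mass $\asymp\mu$, whose entries have comparable probabilities. A set $E$ containing a fraction $f$ of the band satisfies
$$\Pi(E)\gtrsim f\min\big(\mu,\sqrt{un\mu/N}\big),\qquad S(E)\gtrsim f\sqrt{n\mu/N},\qquad R(E)\gtrsim fn\sqrt{\mu/(uN)}.$$
Here we sum over the columns for $S$, use the fullest row for $R$, and use $\sqrt x\ge x$ on $[0,1]$. The fractions in a partition sum to one, so
$$\Psi(\sigma)\gtrsim\min\Big\{\mu,\ \sqrt{\tfrac{un\mu}N},\ \sqrt{\tfrac{n\mu}N}\,\min_k\Big[\sqrt{\tfrac kp}+\tau_k(\sigma)\sqrt{\tfrac nu}\Big]\Big\}.\tag{6}$$

*Corollary 3.2(c).* The upper bound follows from (a) and from putting all entries in $E_*$. For the lower bound, use (6) with $u=n$ and $\mu=1$. If $r<4$, any spectrum suffices. Otherwise, let $k'=\lfloor r/4\rfloor$ and let $\sigma$ have $2k'$ terms equal to $(t/2k')^{1/p}$. For $k\le k'$, we have $\tau_k\ge k'2^{1/p}r^{-1/2}\gtrsim\sqrt{r/p}$. For $k>k'$, we have $\sqrt{k/p}\gtrsim\sqrt{r/p}$.

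*Corollary 3.3.* Constants may now depend on $\alpha$ and $p$. For $1\le u\le n$, the rows in $(u/2,u]$ form a band of mass $\asymp\mu(u)=(u/n)^{1-\alpha}$. Put
$$k(u)=r(n/u)^\gamma,\qquad f(u)=\sqrt{nk(u)\mu(u)/N}=\sqrt{rn/N}\,(u/n)^{(1-\alpha-\gamma)/2}.$$
Note that $t^{1/p}k(u)^{1-1/p}=\sqrt{k(u)u/n}$.

Let $u_0=n(rn/N)^{1/(1-\alpha+\gamma)}\le n$. Then $nk(u_0)=N\mu(u_0)$, so $f(u_0)=\mu(u_0)$. Moreover $k(u_0)\le N/n\le tn^{p/2}$, and $tn^{p/2}$ is the fixed point of the decreasing function $k(\cdot)$. Hence $u_0\ge1$, and on $[u_0,n]$ we have $k(u)\le u$ and $f(u)\le\mu(u)$.

For $u\in\{u_0,n\}$, apply (6) to the spectrum with $2\lceil k(u)\rceil$ equal terms and $\sum_s\sigma_s^p=t$. This gives $\Psi\gtrsim\max(f(u_0),f(n))$, which is the claimed rate.

Conversely, for each $u=2^{-i}n\ge u_0$, put the corresponding band in $E_{\lceil k(u)\rceil}$. By (1), this costs $O(f(u))$. Put the remaining rows in $E_*$, at cost $O(\mu(u_0))$. Since $\alpha\ne1-\gamma$, the sum of the $f(u)$ is geometric and is dominated by its endpoints. ∎

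## B. The Complexity of Controlled Matrices

Given $E\ne\emptyset$, let $B_{vw}=P_{vw}/(Na_va_wR(E)^2)$ for $vw\in E$, and $B_{vw}=0$ otherwise. This is a symmetric matrix indexed by the vertices, and its largest row sum is $1$. With $\bar x_v=a_vx_v$,
$$G(E;x)=R(E)\sum_v\Big(\bar x_v\sum_wB_{vw}\bar x_w\Big)^{1/2}.\tag{7}$$

*Proof of Proposition 3.5.* We discard the vertices not incident to $E$.

**Step 1: Ordering the vertices.** Let $\omega^0_v=\sqrt{P_v(E)/N}$ and $\omega=\sum_{s\ge0}(B/2)^s\omega^0$. Then
$$\omega\ge\omega^0,\qquad B\omega\le2\omega,\qquad\sum_v\omega_v\le2S(E).$$
Define the level $i(v)\in\mathbb Z$ by $2^{-i(v)}\le\omega_v<2^{1-i(v)}$. Let $n_i$ be the number of vertices of level at most $i$, and let $E^i=\{vw\in E:\max(i(v),i(w))=i\}$. Since $P(E^i)/N\le4^{1-i}n_i$,
$$\sum_i\sqrt{n_iP(E^i)/N}\le2\sum_in_i2^{-i}\le8S(E).\tag{8}$$

If $i(w)-i(v)=\Delta\ge1$, then $\omega_v>2^{\Delta-1}\omega_w$. Using $B\omega\le2\omega$, and the row sums when $\Delta=0$, we obtain for every $w$ and $\Delta\ge0$
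$$\sum_{v:\,(i(w)-i(v))_+=\Delta}B_{vw}\le2^{2-\Delta}.$$
Cauchy–Schwarz over $v$ now gives, for every profile $x$,
$$\sum_iG(E^i;x)=R(E)\sum_{\Delta\ge0}\sum_v\Big(\bar x_v\sum_{w:\,(i(w)-i(v))_+=\Delta}B_{vw}\bar x_w\Big)^{1/2}\le R(E)|x|\sum_{\Delta\ge0}2^{1-\Delta/2}\le7R(E)|x|.\tag{9}$$

**Step 2: Rounding the lengths of the embeddings.** Let $Z$ be $(k,\theta)$-controlled. The singular value decomposition of $\widetilde Z$ gives $Z_{vw}=\sum_s\sigma_sf_s(v)f_s(w)$ with $\sum_va_vf_s(v)^2\le2$. Let $H$ be the diagonal matrix with entries $H_s=(8k/s)^{3/p}$, $s\le k$, and set
$$u_v=\big(\sqrt{\sigma_s/H_s}\,f_s(v)\big)_{s\le k},\qquad u'_v=\big(\sqrt{\sigma_s}\,f_s(v)\big)_{s>k}.$$
Then $Z_{vw}=\langle u_v,Hu_w\rangle+\langle u'_v,u'_w\rangle$. The profile $x^0_v=\|u_v\|^2+\|u'_v\|^2$ satisfies $|x^0|\le4\theta$.

List the vertices by decreasing $\omega_v$, and cut the list into groups of sizes $1,2,4,\dots$, the last possibly incomplete. In group $g\ge0$, round the sum of the numbers $a_vx_v^0/(4\theta)$ up to a positive multiple $Y_g$ of $2^{-g}$. Then round each of these numbers up to a positive multiple of $2^{-g}Y_g$. The multipliers are positive integers with sum at most $2^{g+1}$, so the group has at most $2^g4^{2^g}\le8^{2^g}$ outcomes.

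Since $\sum_gY_g\le3$, this produces a positive profile $x\ge x^0$ with $|x|\le24\theta$. As $Z$ varies, the restriction of $x$ to the first $n_i$ vertices takes at most $64^{n_i}$ values.

**Step 3: Rounding the head.** By a volume comparison, the Euclidean unit ball of $\mathbb R^k$ contains a 1-net for the norm $\|H\cdot\|$ of size at most $3^k\det H\le\exp(Ck/p)$. Choose $\bar u_v$ in $\sqrt{x_v}$ times this net, with $\|H(u_v-\bar u_v)\|^2\le x_v$. Then $Z=\bar Z+T$, where $\bar Z_{vw}=\langle\bar u_v,H\bar u_w\rangle$ and
$$T_{vw}=\langle H(u_v-\bar u_v),u_w\rangle+\langle\bar u_v,H(u_w-\bar u_w)\rangle+\langle u'_v,u'_w\rangle .$$
Thus $T$ lies in the set $\mathcal T_x$ of matrices with entries $\langle t_v,t_w\rangle$, where $\|t_v\|^2\le3x_v$ for all vertices. The restriction of $(\bar Z,x)$ to the first $n_i$ vertices lies in a fixed set $\mathcal C_i$ with $\log|\mathcal C_i|\lesssim n_ik/p$.

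**Step 4: One level.** For $(\bar Z,x)\in\mathcal C_i$, let
$$Y_i(\bar Z,x)=\sup_{T\in\mathcal T_x}\frac1N\sum_{o:\,\xi_o\in E^i}\varepsilon_o\mathrm l_o(\bar Z+T).$$
Write $\xi_o=v_ow_o$ and $c_o=\sqrt{x_{v_o}x_{w_o}}\,\mathbf 1\{\xi_o\in E^i\}$. Contraction and Grothendieck's inequality give the first of the following bounds:
$$\mathbb E_\varepsilon Y_i\le\frac6N\,\mathbb E_\varepsilon\max_\zeta\sum_o\varepsilon_oc_o\zeta_{v_o}\zeta_{w_o}\le\frac6N\sum_v\Big(\sum_{o:\,v\in\xi_o}c_o^2\Big)^{1/2}.$$
For the second, replace the $\varepsilon_o$ by Gaussians, at the cost of a factor $\sqrt{\pi/2}$. Since $(\zeta_v\zeta_w-\zeta'_v\zeta'_w)^2\le(\zeta_v-\zeta'_v)^2+(\zeta_w-\zeta'_w)^2$, the Sudakov–Fernique inequality compares this process with $\sum_vg_v\zeta_v(\sum_{o:\,v\in\xi_o}c_o^2)^{1/2}$, where the $g_v$ are independent standard Gaussians.

Now condition on the set of indices $o$ with $\xi_o\in E^i$, and call its size $N_i$. The corresponding observations are i.i.d. We distinguish two cases.

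- If $N_i\le4NP(E^i)$, Jensen's inequality bounds the conditional mean of $Y_i$ by $12G(E^i;x)$. By McDiarmid's inequality, $Y_i$ is conditionally sub-Gaussian about its mean with variance proxy $N_i/N^2$.
- Otherwise, $Y_i\le N_i/N\le\frac4{3N}|N_i-\mathbb EN_i|$.

The sub-Gaussian maximal inequality and $\operatorname{Var}N_i\le NP(E^i)$ therefore give
$$\mathbb E\max_{(\bar Z,x)\in\mathcal C_i}\big[Y_i(\bar Z,x)-12G(E^i;x)\big]\le C\sqrt{k/p}\,\sqrt{n_iP(E^i)/N}.\tag{10}$$

For each controlled $Z$, the sum in the proposition is at most the sum over $i$ of these maxima, plus $12\sum_iG(E^i;x)$ for the profile $x$ of $Z$. Combining (8), (9), (10) and $|x|\le24\theta$ completes the proof. ∎

## C. Important Tools

### C.1. Proof of Lemma 3.4

Let
$$b_j=\sum_{k_j<s\le k_{j+1}}\sigma_s,\qquad T_j=\sum_{k_j/2<s\le k_{j+1}}\sigma_s^p .$$
We have $\sum_jT_j\le2t$, $\sigma_{k_j}^p\le2T_j/k_j$ and $b_j\le\sigma_{k_j}^{1-p}T_j$. Hence $k_j^{1-p}b_j^p\le2T_j$.

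Put $u_j=k_j^{1-p}\tau_{k_j}^p/t$, which is at most $1$ by (1). Since $\tau_{k_j}^p\le\sum_{i\ge j}b_i^p$ and $\beta^{1-p}\ge4$, we get $\sum_ju_j\le\frac43\cdot4<6$.

Let $\eta_j$ be $\max(2^{-j},\sup_i2^{-|i-j|}u_i)$, rounded up to a power of two. Then $\eta_0=1$, consecutive ratios lie in $\{\frac12,1,2\}$, and $\sum_j\eta_j\le2(2+18)=40$. The resulting envelope satisfies $\tau_{k_j}\le\theta_j$.

Now let $s\le k_j$. If $s\ge2$, choose $i<j$ with $2k_i\le s<2k_{i+1}$, so that $\sigma_s\le\tau_{k_i}/(s-k_i)\le2\theta_i/s$. If $s=1$, the bound $\sigma_s\le2\theta_i/s$ holds with $i=0$, since $\theta_0=t^{1/p}$. In both cases $4^{j-i}\le8k_j/s$. By (2),
$$\sigma_s\le\frac{2\theta_j}s\,10^{(j-i)/p}\le\frac{2\theta_j}s\Big(\frac{8k_j}s\Big)^{2/p}\le\frac{\theta_j}{k_j}\Big(\frac{8k_j}s\Big)^{3/p}.\qquad∎$$

### C.2. Proof of Lemma 3.6

The function $G(E;x)$ is monotone and subadditive in $E$. In $x$, it is a sum of geometric means of non-negative linear forms, so it is concave, homogeneous and superadditive. Moreover,
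$$\tfrac12\theta R(E)\le\max_{|x|\le\theta}G(E;x)\le\theta R(E).\tag{11}$$
The upper bound is Cauchy–Schwarz in (7). For the lower bound, choose $w$ with $\sum_vB_{vw}=1$, and set $\bar x_w=\theta/2$ and $\bar x_v=\theta B_{vw}/2$ for $v\ne w$.

**(a)** For $0\le j<J$ and a partition $(M,F,U)$ of $U_j$, let
$$f(M,F,U;x)=\Pi_\kappa(M)+G(F;x)+s_{j+1}S(U).$$
Each term is a monotone seminorm evaluated at an indicator vector. Given a random partition, form a deterministic one by sending each entry to its most likely part. By Jensen's inequality, $\mathbb Ef$ is at least one third of the value of $f$ on this deterministic partition. By (11), $\max_{|x|\le\theta_j}\mathbb Ef\ge c_j/6$.

The quantity $\mathbb Ef$ is linear in the law of the partition, and concave and continuous in $x$. Both variables range over compact convex sets. The minimax theorem therefore gives a profile $x_j$ with $|x_j|\le\theta_j$ such that
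$$c_j\le6f(M,F,U;x_j)\quad\text{for every partition of }U_j .$$
For $j=-1$, the same holds for partitions with $F=\emptyset$, by the definition of $c_{-1}$.

Given $A_*,A_0,A_1,\dots$, write $A_{\le j}=A_0\cup\dots\cup A_j$ and $A_{>j}=\bigcup_{i>j}A_i$. Apply the last inequality to
$$M=(U_j\setminus U_{j+5})\cap A_*,\qquad F=(U_j\setminus U_{j+5})\cap A_{\le j},\qquad U=U_{j+5}\cup(U_j\cap A_{>j}).$$
We have $s_{j+1}S(U_{j+5})\le c_{j+4}/16$, and each entry lies in at most five of the sets $U_j\setminus U_{j+5}$. Summing over $j$ gives
$$\Big(1-\frac6{16}\Big)\Phi_\theta\le6\Big[5\Pi_\kappa(A_*)+\sum_{j\ge0}G(A_{\le j};x_j)+\sum_{j\ge-1}s_{j+1}S(A_{>j})\Big].$$
The last sum is at most $2\sum_js_jS(A_j)$. By subadditivity in the set and superadditivity in the profile, the middle sum is at most $\sum_jG(A_j;\sum_{i\ge j}x_i)$. This proves (a).

**(b)** Given a spectrum $\sigma$, take its envelope from Lemma 3.4. The partition $E_*=\bigcup_jM_j$, $E_{k_j}=F_j$ shows that $\Psi_\kappa(\sigma)\le\Phi_\theta$.

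Conversely, fix an envelope. For $0\le j<J$, let $m_j=\lfloor k_{j+1}/K\rfloor$, and take $2m_j$ copies of $\theta_j/(Km_j)$, or none if $m_j=0$. By (2), these numbers in decreasing order form a spectrum $\sigma$. It satisfies $\tau_k(\sigma)\ge\theta_j/K$ whenever $k\le m_j$.

Take an optimal partition for $\Psi_\kappa(\sigma)$, and set $A_*=E_*$. Place $E_k$ in $A_j$, where $j<J$ is the least index with $k\le m_j$, or $j=J$ if there is none. Then $k_j\le Kk$, and $\theta_j\le K\tau_k(\sigma)$ if $j<J$. By (2) and (11), $G(A_j;\sum_{i\ge j}x_i)$ is at most $2\theta_jR(A_j)$, and it vanishes for $j=J$. Part (a) and subadditivity now give $\Phi_\theta\lesssim\Psi_\kappa(\sigma)\le\Psi_\kappa$. ∎
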